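# On the multi-step prediction of functional autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to forecast a series of curves is to fit a VAR($p$) model to the first $d$ principal component scores and to iterate the fitted equation. This paper determines how the error caused by the discarded components builds up with the horizon. The analysis is at population level. The worst case is taken over horizons up to $h$ and over all first-order functional autoregressions with operator norm below one and a given covariance operator, whose eigenvalues $\lambda_j$ are positive and distinct. Suppose that $\lambda_j$ decays like $j^{-\alpha}$ with regular spacing. Until it saturates, the excess mean-squared error then has the exact order of the unexplained variance times $\{\log(h+1)\}^{2-2/\alpha}$ if $p=1$, and times $h^{(\alpha-1)/(2\alpha)}$ for every fixed $p\ge2$. Without any decay assumption, the error for $p=1$ vanishes uniformly in the horizon as $d\to\infty$ if and only if $\sum_j\sqrt{\lambda_j}<\infty$. For $p\geq 2$ it never does: its supremum over horizons tends to four times the total variance. An additional lag, which cannot harm the one-step forecast, can therefore ruin the long-range forecast.

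## 1 Introduction

Pollution profiles, electricity loads and mortality curves arrive one curve at a time, and decisions based on them often require a view several periods ahead. The standard model for such a sequence $(Y_k\colon k\in\mathbb Z)$ is the functional autoregression, or FAR process, of Bosq (2000). The standard forecasting device is to replace each curve by its first $d$ functional principal component (FPC) scores. Hyndman and Ullah (2007) have modeled these scores one by one. Aue, Dubart Norinho and Hörmann (2015) have proposed to model them jointly, in particular by a vector autoregression of order $p$, with $p$ and $d$ selected by an estimate of the one-step prediction error.

The algorithm of Aue et al. (2015) is formulated for an arbitrary horizon $h$. In applications the $h$-step forecast is produced by iterating the fitted VAR equation; see, for example, Shang (2019). The supporting theory does not cover this use. Theorem 3.2 of Aue et al. (2015) bounds the cost of dimension reduction at $h=1$ by a multiple of the unexplained variance. Klepsch, Klüppelberg and Wei (2017) have obtained related bounds for best linear predictors of functional ARMA processes, and Mas and Roche (2026) have derived minimax rates for one-step FAR prediction. An iterated forecast, however, is in general not a best linear predictor, because the scores of an FAR process need not follow a VAR model of any finite order. The comparison of iterated and direct forecasts has a long history in econometrics (Ing, 2003; Marcellino, Stock and Watson, 2006), but the following questions appear to be open.

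1. How fast can the truncation error grow with the horizon?
2. Can the eigenvalues alone certify that a dimension $d$ is adequate for all horizons?
3. Does fitting more lags help?

They are answered here for FAR(1) processes with operator norm below one. The benchmark is the worst case over all such processes that share a given covariance operator, and hence a given scree plot. If this operator is the covariance of Brownian motion, for instance, the largest excess mean-squared error at horizons up to $h$ has the following exact orders, uniformly in $d$ and $h$.

| Forecast | Worst-case excess error |
|---|---|
| Separate regression for each horizon | $1/d$ |
| Iterated VAR(1) | $\min\{1,\ \log(h+1)/d\}$ |
| Iterated VAR($p$), fixed $p\ge2$ | $\min\{1,\ h^{1/4}/d\}$ |

The closest mathematical work comes from model reduction in control theory. After a diagonal rescaling, the VAR(1) fit is a balanced truncation of the FAR operator. Enns (1984) and Glover (1984) have shown that the gain error of balanced truncation is at most twice the sum of the discarded Hankel singular values, whose role is played here by the $\sqrt{\lambda_j}$. The Lyapunov-function proof of that bound (see Sandberg and Rantzer, 2004) is used below, and the upper bound in Theorem 3.4(a) is a direct consequence of it. The bound of Enns and Glover is attained by symmetric systems with one input and one output (Liu, Sreeram and Teo, 1998; see also Reiter, Damm, Embree and Gugercin, 2020). The Cauchy matrices that describe these systems (Ober, 1987) are one ingredient of the lower bounds for $p=1$. Finite-horizon bounds such as those of Duff and Kürschner (2019) concern a different reduced model, built from time-limited Gramians. These works do not determine the worst-case mean-squared forecast error or its dependence on $h$, and they do not cover $p\ge2$.

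As in Theorem 3.2 of Aue et al. (2015), covariances are treated as known. The results thus describe the bias that remains in large samples.

Section 2 defines the predictors, Section 3 contains the results and Section 4 concludes. Proofs are collected in Appendix A.

## 2 Methodology

Let $H=L^2([0,1])$, and write $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$ for the operator and Hilbert–Schmidt norms. Let $(Y_k)$ be a stationary, causal solution of the FAR($q$) equations
$$Y_k=\Psi_1Y_{k-1}+\cdots+\Psi_qY_{k-q}+\varepsilon_k,$$
with bounded operators $\Psi_j$ and centered, square integrable, i.i.d. innovations. For $q=1$ the operator is denoted by $\Psi$. Throughout, the covariance operator $C$ of $Y_k$ is assumed to have eigenvalues $\lambda_1>\lambda_2>\cdots>0$ and an orthonormal basis of eigenfunctions $v_1,v_2,\ldots$. Let $P_d$ be the projection onto the span of $v_1,\ldots,v_d$, and set
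$$Q_d=\mathrm{Id}-P_d,\qquad s_j=\sqrt{\lambda_j},\qquad R_d=\sum_{j>d}\lambda_j .$$
The population version of the forecast is as follows.

> **Algorithm 1** (Iterated functional prediction)
>
> 1. Form the score vectors $\boldsymbol Y_k=(\langle Y_k,v_1\rangle,\ldots,\langle Y_k,v_d\rangle)'$.
> 2. Let $\Phi_1,\ldots,\Phi_p$ minimize $E\|\boldsymbol Y_k-\sum_{l=1}^p\Phi_l\boldsymbol Y_{k-l}\|^2$. Put $\hat{\boldsymbol Y}_k=\boldsymbol Y_k$ for $k\le n$ and $\hat{\boldsymbol Y}_k=\sum_{l=1}^p\Phi_l\hat{\boldsymbol Y}_{k-l}$ for $k>n$.
> 3. Predict $Y_{n+h}$ by the curve $\hat Y_{n+h}$ in the range of $P_d$ whose score vector is $\hat{\boldsymbol Y}_{n+h}$.

The optimal predictor has the form
$$Y^*_{n+h}=E[Y_{n+h}\mid Y_n,Y_{n-1},\ldots]=\sum_{j=1}^q\Theta_{h,j}Y_{n+1-j}.$$
The quantity of interest is the excess error
$$\mathcal E_p(d,h)=E\|Y_{n+h}-\hat Y_{n+h}\|^2-E\|Y_{n+h}-Y^*_{n+h}\|^2=E\|Y^*_{n+h}-\hat Y_{n+h}\|^2 .$$

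For $q=1$ the innovation covariance is $C-\Psi C\Psi^*$. The FAR(1) operators of norm below one that are compatible with $C$ therefore form the class
$$\mathcal F=\{\Psi\colon\ \|\Psi\|_{\mathcal L}<1,\ \Psi C\Psi^*\le C\}.$$
Every member is realized with Gaussian innovations, and $\mathcal E_p(d,h)$ depends only on $\Psi$ and $C$. Define
$$W_p(d,h)=\sup_{\Psi\in\mathcal F}\ \max_{1\le k\le h}\mathcal E_p(d,k),\qquad W_p(d,\infty)=\sup_hW_p(d,h).$$
Taking $\Psi=rP_D$ with $r\uparrow1$ and $D\to\infty$ shows that
$$W_p(d,h)\ge R_d. \tag{2.1}$$

A natural competitor is the direct forecast, which regresses $\boldsymbol Y_{n+h}$ on the same $p$ lags separately for each $h$. For $\Psi\in\mathcal F$ it is at least as accurate as $P_d\Psi^hP_dY_n$, so its excess error is at most
$$\|Q_d\Psi^hC^{1/2}\|_{\mathcal S}^2+\|P_d\Psi^hQ_dC^{1/2}\|_{\mathcal S}^2\le2R_d .$$
The argument for (2.1) applies to it as well. Up to a factor of two, $W_p(d,h)/R_d$ is thus the worst-case price of iterating.

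## 3 Predicting functional autoregressions several steps ahead

### 3.1 Extending the one-step bound

A telescoping argument would let the root mean-squared errors of the $h$ steps add up. The first result shows that only their squares do.

**Theorem 3.1.** *Consider the FAR($q$) model and let $p\ge q$. Then*
$$\mathcal E_p(d,h)\le\Big(1+\sum_{k=1}^h\Big[\sum_{j=1}^q\|\Theta_{k,j}Q_d\|_{\mathcal L}\Big]^2\Big)R_d .$$
*In particular, $W_p(d,h)\le(h+1)R_d$. Moreover, $W_1(d,h)\ge(h+1)\lambda_{d+1}$ if $d\ge2h$.*

See Appendix A.2 for the proof. For $h=1$ this recovers the bound of Aue et al. (2015), with operator norms in place of Hilbert–Schmidt norms. Since $\lambda_{d+1}/R_d$ can be arbitrarily close to one, $h+1$ is the smallest multiplier of $R_d$ that is valid for all $C$ and $p$.

For an FAR(1) process the theorem also gives $\mathcal E_p(d,h)\le R_d/(1-\|\Psi\|^2_{\mathcal L})$. Iteration is thus harmless when $\|\Psi\|_{\mathcal L}$ is well below one. The remaining results matter for persistent series.

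### 3.2 Assessing the accumulation of errors

Better bounds are available if the whole spectrum is used. Set
$$\Lambda(t)=\sum_{i=1}^\infty\min\{\lambda_i,t^2\},\qquad L_{d,h}=\sum_{j=d+1}^{d+\lceil\log_2(h+1)\rceil}s_j .$$
The function $\Lambda$ increases continuously from $\Lambda(0)=0$ to $\Lambda(s_1)=\Lambda(\infty)=\operatorname{tr}C$.

**Theorem 3.2.** *For all $d,h\ge1$:*

*(a) $W_1(d,h)\le16\,\Lambda(L_{d,h})$;*

*(b) $W_p(d,h)\le16\,\Lambda(h^{1/4}s_{d+1})$ for every $p\ge1$.*

The proof is in Appendix A.3. Both the logarithm and the fourth root are sharp. This is shown under the eigenvalue condition familiar from Hall and Horowitz (2007): for some $\alpha>1$ and $K_0>0$,
$$\lambda_j\le K_0\,j^{-\alpha},\qquad\lambda_j-\lambda_{j+1}\ge K_0^{-1}j^{-\alpha-1},\qquad j\ge1. \tag{3.1}$$
It implies $\lambda_j\asymp j^{-\alpha}$ and $R_d\asymp d^{1-\alpha}$, where $\asymp$ means that the ratio is bounded above and below by positive constants.

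**Theorem 3.3.** *Suppose that (3.1) holds. Then, uniformly in $d,h\ge1$,*
$$W_1(d,h)\asymp R_d\,\min\{\log(h+1),\,d,\,d^{\alpha/2}\}^{2-2/\alpha},$$
$$W_p(d,h)\asymp R_d\,\min\{h^{1/4},\,d^{\alpha/2}\}^{2-2/\alpha}\qquad(p\ge2).$$
*The constants depend only on $\alpha$, $K_0$ and $p$.*

The proof is in Appendix A.6. The table in the introduction is the case $\alpha=2$.

The slow growth for $p=1$ depends on the slow decay of the eigenvalues. If instead $\lambda_j\asymp e^{-\beta j}$ for some $\beta>0$, then (2.1) and Theorems 3.1 and 3.2(a) give $W_1(d,h)\asymp R_d\min\{h,d\}$.

### 3.3 Uniformity in the horizon

The last result needs no assumption on the rate of decay.

**Theorem 3.4.** *(a) There is an absolute constant $c>0$ such that, for all $d\ge1$,*
$$c\,\Lambda\Big(\sum_{j>d}s_j\Big)\le W_1(d,\infty)\le16\,\Lambda\Big(\sum_{j>d}s_j\Big).$$
*Hence $W_1(d,\infty)\to0$ as $d\to\infty$ if and only if $\sum_j\sqrt{\lambda_j}<\infty$.*

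*(b) For all $p\ge2$ and $d\geq1$,*
$$4\sum_{i\le d/3}\lambda_i\le W_p(d,\infty)\le4\operatorname{tr}C.$$
*Hence $W_p(d,\infty)\to4\operatorname{tr}C$ as $d\to\infty$.*

The proof is in Appendix A.6. Brownian motion narrowly fails the condition in (a). The limit in (b) is the error made by forecasting $-Y_n$ when the optimal forecast is $Y_n$.

The two parts have different mechanisms. For $p=1$, the discarded components form a hidden channel between the retained ones. Component $j$ can add an amount of order $s_j$ to the gain of this channel, but it needs a time scale of its own, and only about $\log h$ time scales fit below the horizon.

For $p\ge2$, two consecutive score vectors can reveal a linear combination of discarded scores. The fitted model then contains this combination but lacks the complementary one that damps it. The result is a spurious slow oscillation.

All least favorable operators used in the proofs have finite rank. The results are therefore unchanged if $\mathcal F$ is restricted to Hilbert–Schmidt operators.

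## 4 Conclusions

For FAR(1) processes with operator norm below one, the unexplained variance controls the truncation error of direct forecasts at every horizon. For iterated VAR(1) forecasts, this role passes to the sum of the discarded standard deviations. For iterated forecasts of higher order, no horizon-free guarantee based on the eigenvalues alone tends to zero. The population one-step error never increases with $p$, so it gives no warning of this loss.

These are worst-case statements. The least favorable processes are highly persistent, and those for $p\ge2$ have singular innovation covariance. Estimation error has not been treated, and for FAR($q$) processes with $q\ge2$ only the upper bound of Theorem 3.1 has been established.

## Appendix A: Theoretical considerations

The letters $c$ and $K$ denote positive constants that may change from line to line.

### A.1 The structure of the iterated predictor

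Take $n=0$. Let $\mathcal P$ be the closed span in $L^2(\Omega)$ of the variables $\langle Y_k,y\rangle$, $k\le0$, $y\in H$. Let $\mathcal M\subset\mathcal P$ be spanned by the entries of $\boldsymbol Y_0,\ldots,\boldsymbol Y_{1-p}$, and let $\Pi$ be the orthogonal projection onto $\mathcal M$. Let $A\colon\mathcal P\to\mathcal P$ be the contraction that advances time by one unit and then projects onto $\mathcal P$. With $Jy=\langle Y_0,y\rangle$, one has $J^*J=C$ and $\langle Y_h^*,y\rangle=A^hJy$.

If $S_0$ stacks $\boldsymbol Y_0,\ldots,\boldsymbol Y_{1-p}$ and $F$ is the companion matrix of the fitted equation, then $\Pi A(a'S_0)=a'FS_0$ for every vector $a$. Hence $\langle\hat Y_h,y\rangle=(\Pi A)^hJP_dy$, whichever minimizer is chosen in Algorithm 1. Setting $e_h(y)=A^hJy-(\Pi A)^hJP_dy$ gives
$$\mathcal E_p(d,h)=\sum_{i=1}^\infty\|e_h(v_i)\|^2,\qquad\|e_h(v_i)\|\le2s_i. \tag{A.1}$$

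Now let $q=1$, so that $AJ=J\Psi^*$. By the lemma of Douglas (1966), $\Psi C\Psi^*\le C$ holds if and only if $\Psi C^{1/2}=C^{1/2}T$ for a contraction $T$. For an operator that acts on finitely many coordinates $x_j=\langle x,v_j\rangle$ and vanishes on the others, this means that it is a contraction for the norm
$$\|x\|_C^2=\sum_jx_j^2/\lambda_j .$$

For $p=1$ the fitted matrix represents $\Psi_{[d]}=P_d\Psi P_d$, because $P_d$ commutes with $C$. Thus $\Psi_{[d]}C^{1/2}=C^{1/2}P_dTP_d$ and
$$\mathcal E_1(d,h)=\|E_h\|_{\mathcal S}^2,\qquad E_h=(\Psi^h-\Psi_{[d]}^h)C^{1/2}. \tag{A.2}$$
Replacing $\Psi$ by $r\Psi$ multiplies $E_h$ by $r^h$. Operators with $\|\Psi\|_{\mathcal L}=1$ may therefore be used in lower bounds for $W_1$.

### A.2 Proof of Theorem 3.1

The upper bound uses the Pythagorean argument behind the union bound for projections of Sen (2012). The two terms in
$$e_k(y)=(\mathrm{Id}-\Pi)A^kJy+\Pi Ae_{k-1}(y)$$
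are orthogonal, and $e_0(y)=JQ_dy$. Hence
$$\|e_h(y)\|^2\le\|JQ_dy\|^2+\sum_{k=1}^h\|(\mathrm{Id}-\Pi)A^kJy\|^2.$$
Sum over $y=v_1,v_2,\ldots$. The first term contributes $R_d$. Since $p\ge q$, the variable $\langle\sum_j\Theta_{k,j}P_dY_{1-j},y\rangle$ lies in $\mathcal M$. The $k$th summand therefore contributes at most
$$E\Big\|\sum_j\Theta_{k,j}Q_dY_{1-j}\Big\|^2\le\Big[\sum_j\|\Theta_{k,j}Q_d\|_{\mathcal L}\Big]^2R_d .$$

For the lower bound, arrange indices in the chain
$$1\to2\to\cdots\to h\to d+1\to2h\to2h-1\to\cdots\to h+1.$$
Put $\Psi v_a=\min\{1,s_b/s_a\}v_b$ for each arrow $a\to b$, and let $\Psi$ vanish on the other basis functions. This is a contraction for both norms. For each of the first $h+1$ indices $a$ in the chain, $\|\Psi^hs_av_a\|=s_{d+1}$ and $\Psi_{[d]}^hv_a=0$. Now apply (A.2). ∎

### A.3 Proof of Theorem 3.2

**Lemma A.1.** *For $\Psi\in\mathcal F$ and $j\ge2$, $\ \|(\Psi_{[j]}^h-\Psi_{[j-1]}^h)C^{1/2}\|_{\mathcal L}\le2s_j$.*

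*Proof.* This is the classical balanced truncation argument. For $x,z$ in the range of $P_j$, let
$$V(x,z)=\|x-z\|^2+\lambda_j\|x+z\|_C^2 .$$
Applying $\Psi_{[j]}$ to both arguments does not increase $V$. Neither does replacing $z$ by $P_{j-1}z$, since the $j$th coordinates contribute $2x_j^2+2z_j^2$. Therefore
$$\|\Psi_{[j]}^hx-\Psi_{[j-1]}^hx\|^2\le V(x,x)=4\lambda_j\|x\|_C^2 .$$
Take $x=P_jC^{1/2}y$ with $\|y\|\le1$. ∎

**Lemma A.2.** *For $\Psi\in\mathcal F$ and every $d\geq 1$, $\ \|E_h\|_{\mathcal L}\le s_{d+1}\sum_{k=0}^h(2k+1)^{-1}$.*

*Proof.* The discarded components are switched off gradually. For $w\in[0,1]$ let
$$D_w=P_d+wQ_d,\qquad a_h(w)=\sum_{k=0}^hw^{2k}.$$
For every contraction $B$,
$$\sum_{k=0}^h\|Q_d(BD_w)^kx\|^2\le a_h(w)\|x\|^2. \tag{A.3}$$
This is clear for $h=0$. By induction, the left-hand side is at most
$$\|Q_dx\|^2+a_{h-1}(w)\|D_wx\|^2=a_{h-1}(w)\|P_dx\|^2+a_h(w)\|Q_dx\|^2,$$
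which proves (A.3).

The polynomial $G(w)=D_w(\Psi D_w)^hC^{1/2}$ satisfies $G(1)-G(0)=E_h$ and
$$\frac{d}{dw}\langle G(w)x,y\rangle=\sum_{k=0}^h\big\langle C^{1/2}Q_d(TD_w)^kx,\ Q_d(\Psi^*D_w)^{h-k}y\big\rangle .$$
By the Cauchy–Schwarz inequality and (A.3), used for $T$ and for $\Psi^*$, the modulus of this sum is at most $s_{d+1}a_h(w)\|x\|\|y\|$. Integrate over $w$. ∎

*Part (a).* Let $m=\lceil\log_2(h+1)\rceil$, so that $\sum_{k=0}^h(2k+1)^{-1}\le1+m/2\le2m$. Apply Lemma A.2 in dimension $d+m$, and Lemma A.1 for $j=d+1,\ldots,d+m$. This yields
$$\|E_h\|_{\mathcal L}\le2ms_{d+m+1}+2L_{d,h}\le4L_{d,h}.$$
Since also $\|E_hv_i\|\le2s_i$, equation (A.2) gives $\mathcal E_1(d,h)\le16\Lambda(L_{d,h})$. The right-hand side is nondecreasing in $h$, so it bounds $W_1(d,h)$.

*Part (b).* Put $\tau=\lambda_{d+1}\sqrt{h+1}$ and define $N=\tau(\tau+JJ^*)^{-1}$ on $\mathcal P$. From $AJ=J\Psi^*$ it follows that $A(\tau+JJ^*)A^*\le\tau+JJ^*$, which is equivalent to $A^*NA\le N$. Consequently
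$$V(f,g)=\|f-g\|^2+\|N^{1/2}(f+g)\|^2$$
satisfies $V(Af,Ag)\le V(f,g)$.

Next consider the effect of $\Pi$. Let $g\in\mathcal M$, and let $z\in\mathcal P$ be orthogonal to $\mathcal M$. Then $z$ is orthogonal to the $d$ leading eigenvectors $Jv_1,\ldots,Jv_d$ of $JJ^*$, so that
$$\|N^{-1/2}(\mathrm{Id}-N)z\|\le\frac{\lambda_{d+1}}{\tau}\|z\|=\frac{\|z\|}{\sqrt{h+1}}.$$
Using $\langle g,z\rangle=0$, one obtains
$$\begin{aligned}V(f,g+z)&=V(f,g)+\|z\|^2+\|N^{1/2}z\|^2-2\langle f+g,(\mathrm{Id}-N)z\rangle\\&\ge V(f,g)+\|z\|^2-2\|z\|\sqrt{\frac{V(f,g)}{h+1}}\ \ge\ \frac h{h+1}V(f,g).\end{aligned}$$
Thus $V(Af,\Pi Ag)\le(1+1/h)V(f,g)$.

Since $\|N^{1/2}J\|_{\mathcal L}^2\le\tau$, the initial value satisfies
$$V(Jy,JP_dy)\le\lambda_{d+1}\|Q_dy\|^2+\tau\|y+P_dy\|^2\le4\tau\|y\|^2.$$
After $h$ steps, $\|e_h(v_i)\|^2\le4e\tau\le16\sqrt h\,\lambda_{d+1}$. Together with (A.1), and by monotonicity in $h$, this proves (b). ∎

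### A.4 Least favorable operators for $p=1$

A *block* is a pair $(\mathcal I,\mathcal J)$ of nonempty finite sets $\mathcal I\subset\{1,\ldots,d\}$ and $\mathcal J\subset\{d+1,d+2,\ldots\}$ such that $|\mathcal I|$ is even or equal to one. Associate with it
$$N=\lceil|\mathcal I|/2\rceil,\quad m=|\mathcal J|,\quad s_0=\min_{i\in\mathcal I}s_i,\quad L=\sum_{j\in\mathcal J}s_j,\quad\Delta=\min_{j\in\mathcal J}\prod_{l\in\mathcal J\setminus\{j\}}\frac{|s_j-s_l|}{s_j+s_l}.$$

**Lemma A.3.** *There is an absolute constant $c>0$ with the following property. If finitely many blocks with disjoint index sets each satisfy $h\ge48Nm^2/\Delta^2$, then*
$$W_1(d,h)\ge c\sum_{\text{blocks}}N\min\{s_0,L\}^2 .$$

*Proof.* The operator $\Psi$ will be a direct sum over the blocks, equal to zero on unused coordinates. Fix one block and put $\vartheta=2N/h\le1/24$, $a=1-\vartheta$ and $b=\sqrt{1-a^2}$.

*Step 1: construction.* Let $\Gamma$ be the Gram matrix in $L^2(0,\infty)$ of the functions
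$$f_0(t)=\sqrt{2s_0}\,e^{-s_0t},\qquad f_j(t)=\sqrt{2s_j/(3m)}\,e^{-s_jt}\quad(j\in\mathcal J),$$
and let $\Sigma=\operatorname{diag}(s_j\colon j\in\{0\}\cup\mathcal J)$. The matrix $\Sigma\Gamma+\Gamma\Sigma$ has entries $f_j(0)f_l(0)$. It is therefore positive semidefinite, and so is $\Sigma^{-1}\Gamma+\Gamma\Sigma^{-1}$.

Adjoin to $x$ an auxiliary coordinate $u$, called the carrier. At scale $s$, it contributes $u^2$ to $\|\cdot\|^2$ and $u^2/s^2$ to $\|\cdot\|_C^2$. None of the following operations increases either norm.

- *Rescaling* from $s$ to $s'$ multiplies $u$ by $\min\{1,s'/s\}$.
- A *visit to $i\in\mathcal I$*, made at scale $s_i$, maps $(x_i,u)$ to $(ax_i+bu,\ bx_i-au)$.
- A *visit to $\mathcal J$*, made at scale $s_0$, multiplies $(u,x_{\mathcal J})$ by $\Sigma^{1/2}(\mathrm{Id}-\Gamma)(\mathrm{Id}+\Gamma)^{-1}\Sigma^{-1/2}$.

For the last operation, write its input as $\Sigma^{1/2}(\mathrm{Id}+\Gamma)\xi$. The two squared norms then drop by $2\xi'(\Sigma^{\pm1}\Gamma+\Gamma\Sigma^{\pm1})\xi\ge0$.

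To compute $\Psi x$, start with $u=0$, make a sequence of visits with the necessary rescalings in between, and finally delete $u$. If $\mathcal I=\{i_1<\cdots<i_{2N}\}$, the route is
$$i_1,\ldots,i_N,\ \mathcal J,\ i_{2N},\ldots,i_{N+1}.$$
If $\mathcal I=\{i\}$, the route is $i,\mathcal J,i$. In both cases $\Psi$ is a contraction for both norms.

*Step 2: the gain of the discarded coordinates.* Describe the orbit $(\Psi^kx)_{k\ge0}$ by generating functions in $|z|<1$, and suppose that $x_{\mathcal J}=0$ initially. In generating functions, the $\mathcal J$-part of the input $(\mathrm{Id}+\Gamma)\xi$ then equals $z$ times the $\mathcal J$-part of the output $(\mathrm{Id}-\Gamma)\xi$. With $\zeta=(1-z)/(1+z)$, this gives $\xi_{\mathcal J}=-(\zeta+\Gamma_{\mathcal J\mathcal J})^{-1}\Gamma_{\mathcal J0}\xi_0$. Since $\Gamma_{00}=1$, the visit to $\mathcal J$ multiplies the generating function of the carrier by
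$$\phi(z)=\frac{g(\zeta)}{2-g(\zeta)},\qquad g(\zeta)=\Gamma_{0\mathcal J}(\zeta+\Gamma_{\mathcal J\mathcal J})^{-1}\Gamma_{\mathcal J0}=\sum_l\frac{\pi_l\mu_l}{\zeta+\mu_l}.$$
Here the $\mu_l$ are the eigenvalues of $\Gamma_{\mathcal J\mathcal J}$ and $\pi_l\ge0$. Under $\Psi_{[d]}$ the coordinates in $\mathcal J$ are erased at every step, so $\phi(z)$ is replaced by $\phi(0)$.

The number $\gamma=g(0)=\sum_l\pi_l$ is the squared norm of the projection of $f_0$ onto the span of the $f_j$, $j\in\mathcal J$. By the Müntz distance formula (Borwein and Erdélyi, 1995), the distance in $L^2(0,\infty)$ from $\sqrt{2s}\,e^{-st}$ to the span of finitely many distinct exponentials $e^{-s_jt}$ is $\prod_j|s-s_j|/(s+s_j)$. Hence
$$1\geq\gamma\ge1-e^{-4L/s_0}\ge\tfrac12\min\{1,L/s_0\}.$$
The $j$th diagonal entry of an inverse Gram matrix is the reciprocal of the squared distance from the $j$th vector to the span of the others. The same formula therefore gives
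$$\mu_l^{-1}\le\operatorname{tr}\Gamma_{\mathcal J\mathcal J}^{-1}\le3m^2/\Delta^2 .$$
Moreover $\mu_l\le\operatorname{tr}\Gamma_{\mathcal J\mathcal J}=1/3$, so that $0\le g(1)\le\gamma/4$.

Consider the arc $z=(1-1/h)e^{\mathrm i\omega}$, $|\omega|\le\vartheta$. On it, $\operatorname{Re}\zeta>0$ and
$$|\zeta|\le|1-z|\le2\vartheta\le\tfrac14\min_l\mu_l .$$
It follows that $|g(\zeta)|\le1$ and $|g(\zeta)-\gamma|\le\gamma/4$. Consequently $|\phi(z)|\le1$ and
$$|\phi(z)-\phi(0)|=\frac{2|g(\zeta)-g(1)|}{|2-g(\zeta)|\,|2-g(1)|}\ge\frac\gamma6. \tag{A.4}$$

*Step 3: transmission between retained coordinates.* Suppose first that $|\mathcal I|=2N$, and let $r\le N<r'$. Start the orbit at $s_{i_r}v_{i_r}$. The carrier leaves $i_r$ with generating function $bs_{i_r}/(1-az)$. Each later visit to an index of $\mathcal I$ multiplies it by $B(z)=(z-a)/(1-az)$, and the rescalings together multiply it by $s_0/s_{i_r}$. The generating function of coordinate $i_{r'}$ is $bz/(1-az)$ times that of the arriving carrier. Thus, for some $0\le\nu\le2N-2$,
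$$\sum_{k\geq1}z^k\langle E_kv_{i_r},v_{i_{r'}}\rangle=\frac{s_0b^2z}{(1-az)^2}\,B(z)^\nu\,\{\phi(z)-\phi(0)\}.$$
On the arc, $b^2\ge\vartheta$, $|z|\geq1/2$, $|1-az|\le3\vartheta$ and
$$|B(z)|\ge\frac{|z|-a}{1-a|z|}\ge\frac{2N-1}{2N+1},$$
so that $|B(z)|^\nu\ge e^{-2}$. By (A.4), each of these $N^2$ generating functions has modulus at least $cs_0\gamma/\vartheta$ on the arc.

If $\mathcal I=\{i\}$, the orbit started at $s_iv_i$ has $i$th coordinate $s_0/\{1-z(a^2+b^2\phi(z))\}$. On the arc the denominator has modulus at most $|1-z|+2b^2\le6\vartheta$, also when $\phi(z)$ is replaced by $\phi(0)$. Taking the difference gives the same lower bound for $\sum_kz^k\langle E_kv_i,v_i\rangle$.

Parseval's identity on the circle $|z|=1-1/h$, summed over these matrix entries and over the blocks, now yields
$$\sum_{k\ge1}(1-1/h)^{2k}\|E_k\|_{\mathcal S}^2\ge c\sum_{\text{blocks}}\frac{N^2s_0^2\gamma^2}{\vartheta}\ge ch\sum_{\text{blocks}}N\min\{s_0,L\}^2. \tag{A.5}$$

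*Step 4: restriction to horizons up to $h$.* The identity $E_{k+l}=\Psi^kE_l+E_k(P_dTP_d)^l$ shows that $\|E_k\|_{\mathcal S}$ is subadditive in $k$. Hence $\|E_k\|_{\mathcal S}^2\le\lceil k/h\rceil^2W_1(d,h)$. The left-hand side of (A.5) is therefore at most
$$hW_1(d,h)\sum_{l\ge1}l^2e^{-2(l-1)}\le2hW_1(d,h),$$
and the lemma follows. ∎

### A.5 Least favorable operators for $p\ge2$

**Lemma A.4.** *Let $p\ge2$ and $\epsilon\in(0,1]$. There is a constant $K(p,\epsilon)$ with the following property. If $i<i'<i''\le d<j<j'$ and*
$$\sqrt h\ge K(p,\epsilon)\,\frac{\lambda_i}{\lambda_{j'}}\cdot\frac{\lambda_j+\lambda_{j'}}{\lambda_j-\lambda_{j'}},$$
*then some $\Psi\in\mathcal F$ acting only on these five coordinates has $\|e_h(v_i)\|\ge(2-\epsilon)s_i$.*

*Proof.* Divide each score by its standard deviation. Denote the standardized coordinates $i,i',i''$ by $x,u,w$. Write the standardized coordinates $j$ and $j'$ as $(y+z)/\sqrt2$ and $(y-z)/\sqrt2$. In these coordinates $\|\cdot\|_C$ is the Euclidean norm. The pair $(y,z)$ contributes $\frac12(\lambda_j+\lambda_{j'})\,V(y,z)$ to $\|\cdot\|^2$, where
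$$V(y,z)=y^2+z^2+2\rho yz,\qquad\rho=\frac{\lambda_j-\lambda_{j'}}{\lambda_j+\lambda_{j'}}.$$

Let $\delta\in(0,1/4]$, to be chosen in terms of $p$ and $\epsilon$, and take $K(p,\epsilon)=20\delta^{-5/2}$. All other constants in this proof depend on $p$ only. Put
$$M=s_i/s_{j'},\qquad\omega=\pi/h,\qquad\mu=\delta/h,\qquad\kappa=\delta\sqrt\mu .$$
The hypothesis implies
$$\omega\le\kappa\le\rho,\qquad h\geq1/\delta,\qquad 2\omega^2M^2/(\rho\kappa)\le\mu. \tag{A.6}$$

*Step 1: a persistent score coupled to a damped oscillator.* Let the operator act on $(x,y,z)'$ by
$$T=(1-\mu)(\mathrm{Id}+G),\qquad G=\begin{pmatrix}0&\omega&0\\-\omega&0&\kappa\\0&-\kappa&-2\rho\kappa\end{pmatrix}.$$
Since $G+G'\le0$ and $\|G\|\le4\kappa$, the Euclidean operator norm satisfies
$$\|T\|^2\le(1-\mu)^2(1+16\kappa^2)\le1-\mu. \tag{A.7}$$

To treat the norm of $H$, let $a$ and $b$ be the $H$-norms of the $x$-part and the $(y,z)$-part of a vector. Direct expansion gives
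$$V(y+\kappa z,\ z-\kappa y-2\rho\kappa z)=(1-2\rho\kappa+\kappa^2)V(y,z).$$
Since $|y|\le b/s_{j'}$, the corresponding norms after applying $\mathrm{Id}+G$ obey
$$a^+\le a+\omega Mb,\qquad b^+\le\omega Ma+(1-\rho\kappa/2)b. \tag{A.8}$$
The symmetric $2\times2$ matrix in (A.8) has norm at most $1+2\omega^2M^2/(\rho\kappa)\le1+\mu$. The operator defined by $T$ thus has norm below one on $H$.

Along the $T$-orbit of $(1,0,0)'$ one has $a\le s_i$, and so (A.8) gives $b\le2\omega Ms_i/(\rho\kappa)$. By (A.6), $\omega|y|\le\mu$, and $x$ changes by at most $2\mu$ per step. Hence
$$(T^h)_{11}\ge1-2\delta. \tag{A.9}$$

*Step 2: two lags reveal $y$.* For an angle $\eta\in[0,\pi/2)$, define $\Psi^{(\eta)}$ as follows. Apply $T$ to $(x,y,z)$, map $(u,w)$ to $(0,u)$, and then rotate the $(y,w)$-plane by $\eta$. This is a Euclidean contraction. Because $s_{i''}<s_{i'}$, its norm on $H$ is below one for $\eta=0$, and by continuity for small $\eta$. Thus $\Psi^{(\eta)}\in\mathcal F$ for small $\eta$.

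Let $(x_k,y_k,z_k,u_k,w_k)$ be the associated stationary process, whose covariance matrix is the identity. Before the rotation, its innovation covariance is $(\mathrm{Id}-TT')\oplus\operatorname{diag}(1,0)$. The last entry is zero, so
$$w_k\cos\eta-y_k\sin\eta=u_{k-1}.$$
For $\eta>0$, the space $\mathcal M$ is therefore spanned by
$$x_0,\ldots,x_{1-p};\qquad y_0,\ldots,y_{2-p};\qquad u_0,\ldots,u_{1-p};\qquad w_{1-p}, \tag{A.10}$$
apart from the other scores, which are uncorrelated with these five series at all lags.

At $\eta=0$ the variables (A.10) have a nonsingular covariance matrix, by (A.7) and because $w_{1-p}=u_{-p}$. The matrix that regresses their time shift on them is thus continuous at $\eta=0$. It follows that, as $\eta\downarrow0$, $\|e_h(v_i)\|$ converges to the value obtained for $\eta=0$ when $\Pi$ is redefined as the projection onto the span of (A.10). At $\eta=0$ the series $u$ and $w$ are uncorrelated with $(x,y,z)$ and can be dropped. It suffices to show that this limiting value exceeds $(2-\epsilon)s_i$.

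*Step 3: the fitted model oscillates.* Let $\xi_k=(x_k,y_k)'$ and $\nabla\xi_k=\xi_k-\xi_{k-1}$, and let $B$ be the upper left $2\times2$ block of $T$. Then
$$\Pi A\xi_0=B\xi_0+(1-\mu)\kappa\,(0,\Pi z_0)',\qquad\Pi z_0=\beta'\xi_0+\sum_{l=0}^{p-2}\beta_l'\nabla\xi_{-l}, \tag{A.11}$$
for suitable vectors $\beta$ and $\beta_l$, where the second entry of $\beta_{p-2}$ is zero.

By (A.7), the spectral density matrix of $(x_k,y_k,z_k)$ is at least $\mu/(8\pi)$ times the identity. A linear combination of these variables with variance at most one therefore has a coefficient vector of norm at most $2/\sqrt\mu$. Applied to $\Pi z_0$, this gives $\kappa|\beta_l|\le K\delta$.

For $0\le l\le p$, the matrix $E[\xi_0\xi_{-l}']$ is the upper left block of $T^l$. It equals $\mathrm{Id}+O(\omega+\mu+\kappa^2)=\mathrm{Id}+O(1/h)$. The entries of $\xi_0$ lie in the range of $\Pi$ and are uncorrelated with $z_0$, so
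$$\beta=-\sum_lE[\xi_0\nabla\xi_{-l}']\,\beta_l,\qquad\text{whence}\quad\kappa|\beta|\le K\delta/h .$$

Put $\hat\xi_k=(\Pi A)^k\xi_0$ for $k\ge0$ and $\hat\xi_k=\xi_k$ for $k<0$. All these vectors have $L^2$-norm at most $\sqrt2$. Applying $(\Pi A)^k$ to (A.11) gives $\hat\xi_{k+1}=B\hat\xi_k+r_k$ for $k\geq0$, where
$$\|r_k\|\le K\delta\Big(\frac1h+\sum_{l=0}^{p-2}\|\nabla\hat\xi_{k-l}\|\Big),\qquad\|\nabla\hat\xi_{k+1}\|\le\frac Kh+\|r_k\|.$$
Summation shows that $S=\sum_{k=0}^{h-1}\|r_k\|$ satisfies $S\le K\delta(1+S)$. For small $\delta$ it follows that $S\le K\delta$.

Finally, $\|B\|\le1$, and $B$ is $(1-\mu)\sqrt{1+\omega^2}$ times a rotation by $\arctan\omega$. Hence $B^h=-\mathrm{Id}+O(\delta)$, and the iterated forecast satisfies $\|\hat x_h+x_0\|\le K\delta$. By (A.9), the optimal forecast of $x_h$ has covariance at least $1-2\delta$ with $x_0$. The two forecasts thus differ by at least $2-K\delta$ in $L^2$. Choose $\delta$ so small that $K\delta<\epsilon$. ∎

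The operators of Lemma A.4 for disjoint quintuples of indices can be combined in a direct sum. The resulting groups of scores are uncorrelated at all lags, so $\Pi A$ acts on each group separately. By (A.1), the squared lower bounds add.

### A.6 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Under (3.1), $\Lambda(t)\asymp\min\{t,1\}^{2-2/\alpha}$. Let
$$m_*=\min\{\log(h+1),d,d^{\alpha/2}\}.$$
One has $L_{d,h}\le Kd^{-\alpha/2}\log(h+1)$, and also $L_{d,h}\le Kd^{1-\alpha/2}$ if $\alpha>2$. Hence $\min\{L_{d,h},1\}\le Km_*d^{-\alpha/2}$. Both upper bounds now follow from Theorem 3.2.

For the lower bound with $p=1$, let $m=\lfloor c_0m_*\rfloor$ with a small constant $c_0\le1$. If $m<2$, then (2.1) suffices. Otherwise put $g=\lfloor d/m\rfloor\ge d/(2m)$ and
$$\mathcal J_\nu=\{d+\nu+kg\colon0\le k<m\}\subset(d,2d],\qquad\nu=1,\ldots,g.$$
For $j,l\in(d,2d]$, condition (3.1) gives $|s_j-s_l|/(s_j+s_l)\ge c|j-l|/d$. Each $\mathcal J_\nu$ therefore has
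$$\Delta\ge(c/m)^{m-1}\min_{0\le k<m}k!\,(m-1-k)!\ge e^{-Km},\qquad L\ge cmd^{-\alpha/2}.$$

Let $N_*=\lfloor dm^{-2/\alpha}/2\rfloor$. For small $c_0$ one has $1\le N_*\le d/2\le gm$, and $s_{2N_*}\ge cmd^{-\alpha/2}$. Split $\{1,\ldots,2N_*\}$ into at most $g$ sets of even size at most $2m$, and pair them with distinct sets $\mathcal J_\nu$. Since $h+1\ge e^{m/c_0}$, the requirement $h\ge48m^3e^{2Km}$ holds for small $c_0$. Lemma A.3 then gives
$$W_1(d,h)\ge cN_*m^2d^{-\alpha}\ge c\,d^{1-\alpha}m_*^{2-2/\alpha}.$$

For $p\ge2$, fix an integer $r\ge2$, depending only on $\alpha$ and $K_0$, such that $\lambda_{rd}\le\lambda_{2d}/2$ for all $d$. With $d'=\lfloor d/3\rfloor$, consider the disjoint quintuples
$$(i,\ d'+i,\ 2d'+i,\ d+i,\ rd+i),\qquad1\le i\le d'. \tag{A.12}$$
Lemma A.4 with $\epsilon=1$ applies to those with $i\ge i_0=Kdh^{-1/(2\alpha)}$, for a sufficiently large $K$. Hence $W_p(d,h)\ge\sum_{i_0\le i\le d'}\lambda_i$. By (2.1), also $W_p(d,h)\ge R_d\ge c\sum_{i>d'}\lambda_i$. Together these give
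$$W_p(d,h)\ge c\sum_{i\ge i_0}\lambda_i\ge c\min\{1,\ d^{1-\alpha}h^{(\alpha-1)/(2\alpha)}\},$$
which is the asserted order. ∎

*Proof of Theorem 3.4.* The upper bounds follow from Theorem 3.2(a) and from (A.1). For the lower bound in (b), apply Lemma A.4 to all quintuples (A.12) with $r=2$, take $h$ sufficiently large, and let $\epsilon\downarrow0$.

For the lower bound in (a), note that every block has $\Delta>0$. Lemma A.3 thus applies to any finite family of disjoint blocks once $h$ is large. Let $\ell=\min\{s_1,\sum_{j>d}s_j\}$ and
$$\mathcal I_k=\{i\le d\colon2^{-k-1}\ell<\min\{s_i,\ell\}\le2^{-k}\ell\},\qquad N_k=\lfloor|\mathcal I_k|/2\rfloor,\qquad k\ge0.$$
Then
$$\Lambda\Big(\sum_{j>d}s_j\Big)=\Lambda(\ell)\le R_d+\frac43\ell^2+2\sum_{k\ge0}N_k4^{-k}\ell^2. \tag{A.13}$$
The first term on the right is at most $W_1(d,\infty)$, by (2.1).

Choose a finite set $\mathcal J$ of discarded indices with $\sum_{j\in\mathcal J}s_j\ge\ell/2$. The block $(\{1\},\mathcal J)$ shows that $\ell^2\le KW_1(d,\infty)$. Pairing $\mathcal J$ instead with $2N_k$ elements of $\mathcal I_k$ bounds each of the terms $k=0,1,2$ in the same way.

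If $k\ge3$ and $N_k>0$, then $s_j<2^{-k}\ell$ for all $j>d$. For these finitely many $k$, one can thus choose disjoint runs $\mathcal J_k$ of consecutive discarded indices with
$$2^{-k}\ell\le\sum_{j\in\mathcal J_k}s_j\le2^{1-k}\ell.$$
The discarded indices do not run out, because these sums total at most $\ell/2$. Pairing each $\mathcal J_k$ with $2N_k$ elements of $\mathcal I_k$ in Lemma A.3 gives
$$\sum_{k\ge3}N_k4^{-k}\ell^2\le KW_1(d,\infty).$$
The right-hand side of (A.13) is therefore bounded by an absolute multiple of $W_1(d,\infty)$. ∎

## References

Aue, A., Dubart Norinho, D. and Hörmann, S. (2015). On the prediction of stationary functional time series. *Journal of the American Statistical Association* 110, 378–392.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society* 17, 413–415.

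Duff, I. P. and Kürschner, P. (2019). Numerical computation and new output bounds for time-limited balanced truncation of discrete-time systems. arXiv:1902.01652.

Enns, D. F. (1984). Model reduction with balanced realizations: an error bound and a frequency weighted generalization. *Proceedings of the 23rd IEEE Conference on Decision and Control*, 127–132.

Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control* 39, 1115–1193.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* 35, 70–91.

Hyndman, R. J. and Ullah, M. S. (2007). Robust forecasting of mortality and fertility rates: a functional data approach. *Computational Statistics & Data Analysis* 51, 4942–4956.

Ing, C.-K. (2003). Multistep prediction in autoregressive processes. *Econometric Theory* 19, 254–279.

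Klepsch, J., Klüppelberg, C. and Wei, T. (2017). Prediction of functional ARMA processes with an application to traffic data. *Econometrics and Statistics* 1, 128–149.

Liu, W. Q., Sreeram, V. and Teo, K. L. (1998). Model reduction for state-space symmetric systems. *Systems & Control Letters* 34, 209–215.

Marcellino, M., Stock, J. H. and Watson, M. W. (2006). A comparison of direct and iterated multistep AR methods for forecasting macroeconomic time series. *Journal of Econometrics* 135, 499–526.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Ober, R. J. (1987). Balanced realizations: canonical form, parametrization, model reduction. *International Journal of Control* 46, 643–670.

Reiter, S., Damm, T., Embree, M. and Gugercin, S. (2020). On the balanced truncation error bound and sign parameters from arrowhead realizations. arXiv:2011.07170.

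Sandberg, H. and Rantzer, A. (2004). Balanced truncation of linear time-varying systems. *IEEE Transactions on Automatic Control* 49, 217–229.

Sen, P. (2012). Achieving the Han–Kobayashi inner bound for the quantum interference channel. *Proceedings of the IEEE International Symposium on Information Theory*, 736–740.

Shang, H. L. (2019). A robust functional time series forecasting method. arXiv:1901.06030.
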